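# A Short Proof of Correctness for the MBOR Feature Subset Selection Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the MBOR algorithm of Rodrigues de Morais and Aussem returns the Markov boundary of its target under the faithfulness condition. The argument rests on one observation: two variables that the algorithm declares neighbors are joined, in the moral graph of their ancestors, by a path whose interior consists of discarded variables. Looking at the second vertex of this path rules out both false neighbors and false spouses. The only graphical result we cite in the proof is the moral graph formulation of d-separation.

## 1 Introduction

Feature subset selection asks for a small set of variables that carries all the available information about a target $T$. The Markov boundary $\mathbf{MB}_T$ is a minimal such set, and constraint-based algorithms such as IAMB [1] and PCMB [2] learn it from conditional independence tests. MBOR, due to Rodrigues de Morais and Aussem [3], first discards variables by tests with small conditioning sets. Among the remaining variables, it accepts $X$ as a neighbor of $T$ as soon as either one selects the other. This is the "OR condition".

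The main theorem of [3], its Theorem 5, states that MBOR is correct under faithfulness. Its proof goes through embedded faithfulness and four intermediate theorems. It then invokes the analysis of PCMB and adds an argument on active paths to exclude false spouses.

In this paper, we prove the theorem from a single intermediate statement, whose proof takes a few lines. No hypothesis is added. We also identify the two parts of the output separately, and we never use the minimality of the sets that the algorithm computes.

Section 2 fixes the notation, and Section 3 discusses the difficulties and earlier work. Section 4 recalls the algorithm, Section 5 contains the proof, and Section 6 illustrates it.

## 2 Preliminaries

Let $\mathbf U$ be a finite set of finite-valued random variables with distribution $P$, and let $\mathcal G$ be a directed acyclic graph (DAG) on $\mathbf U$. We write $\mathbf A\perp\mathbf B\mid\mathbf Z$ for conditional independence in $P$. Throughout, $P$ is *faithful* to $\mathcal G$: its conditional independencies are exactly the d-separations of $\mathcal G$ [4]. The tests are *reliable*: they report these independencies without error.

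The set of parents and children of $T$ is $\mathbf{PC}_T$. A *spouse* of $T$ is another parent of a child of $T$. For $A\in\mathbf V\subseteq\mathbf U$, a *Markov blanket of $A$ in $\mathbf V$* is a set $\mathbf M\subseteq\mathbf V\setminus\{A\}$ with $A\perp\mathbf V\setminus(\mathbf M\cup\{A\})\mid\mathbf M$. A *Markov boundary* is a minimal blanket.

Let $\mathrm{An}(\mathbf S)$ consist of $\mathbf S$ and its ancestors in $\mathcal G$. The *moral graph* $\mathcal H(\mathbf S)$ is the undirected graph on $\mathrm{An}(\mathbf S)$ in which two vertices are *linked* if they are adjacent in $\mathcal G$ or have a common child in $\mathrm{An}(\mathbf S)$. We reserve the word "adjacent" for $\mathcal G$, and drop braces as in $\mathcal H(A,B)$. Lauritzen et al. [5] showed that d-separation is ordinary separation in a moral graph. Under faithfulness, their criterion says that for disjoint sets $\mathbf A,\mathbf B,\mathbf Z$,

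$$\mathbf A\perp\mathbf B\mid\mathbf Z\iff\text{every path from }\mathbf A\text{ to }\mathbf B\text{ in }\mathcal H(\mathbf A\cup\mathbf B\cup\mathbf Z)\text{ meets }\mathbf Z.\tag{1}$$

Four standard facts follow at once.

- **(a)** If $\mathbf S\subseteq\mathrm{An}(\mathbf S')$, then $\mathcal H(\mathbf S)$ is a subgraph of $\mathcal H(\mathbf S')$.
- **(b)** Adjacent variables are dependent given any set of other variables. So are two parents of $X$, provided the set contains $X$. In both cases the pair is linked in the graph of (1).
- **(c)** If $A$ and $B$ are linked in $\mathcal H(A,B)$, they are adjacent. Indeed, a common child in $\mathrm{An}(A,B)$ would create a directed cycle.
- **(d)** By (1), a set is a blanket of $T$ in $\mathbf U$ iff it contains every vertex linked to $T$ in $\mathcal H(\mathbf U)$. These vertices, namely the parents, children and spouses of $T$, therefore form its unique Markov boundary $\mathbf{MB}_T$.

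## 3 Problems with Discarded Variables

After its first phase, MBOR sees only a set $\mathbf V\subseteq\mathbf U$. This set contains the Markov boundary of $T$, but not necessarily that of any other variable. Two problems result.

### 3.1 False Neighbors

The OR condition admits $X$ whenever a search centered on $X$ retains $T$. That search only tries separating sets inside a blanket of $X$ in $\mathbf V$. It is therefore not enough to know that some subset of $\mathbf V$ separates $X$ from $T$. The required assertion is part of Theorem 4 of [3], but the argument printed there ends with a conclusion about the search centered on $T$. Our Theorem 1 applies to every center.

### 3.2 False Spouses

The search centered on a true neighbor $X$ of $T$ may return a variable that is not adjacent to $X$, as in Section 6. The usual justification of the spouse test assumes this adjacency, so it does not apply directly.

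### 3.3 Existing Approaches

The idea of seeking separating sets inside a blanket appears in Margaritis and Thrun [6]. Xie et al. [7, Theorem 1] proved that this loses nothing even when some variables are latent. Li et al. extended this line of work to selection bias [8] and to cycles [9, Lemma 3]. These results use maximal ancestral graphs [10] and their variants, and they offer another route to the correctness of MBOR. That route needs the ancestral graph representation of the marginal, the description of blankets by collider paths, the locality theorem just mentioned, and the rule for recognizing colliders. Our proof needs none of the four.

We borrow two ideas. Restricting a separating set to the ancestors of the pair being tested comes from Acid and de Campos [11] and from Tian, Paz and Pearl [12]. The hidden paths of Definition 1 are the moral graph form of the inducing paths of Verma and Pearl [13] (see also [10]). In particular, the statement of Theorem 1 could be deduced from [7] and the theory of inducing paths. Our contribution is its direct proof, and its use to settle both problems by the same step.

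Our comparison is with the proof in [3] and with the route above, and we know of no shorter proof. The authors of [3] also present MBOR in [14, 15] and a related algorithm in [16]; we have not examined the proofs in those papers.

## 4 The MBOR Method

We restate Algorithms 1–4 of [3]. The main subroutine is the following.

> ***MBtoPC*$(A,\mathbf V)$.** Compute $\mathbf M=\mathit{CorrectMB}(A,\mathbf V)$. Return all $B\in\mathbf M$ such that $A\not\perp B\mid\mathbf S$ for every $\mathbf S\subseteq\mathbf M\setminus\{B\}$.

Here *CorrectMB* is a Markov boundary learner run on the variables of $\mathbf V$. We only use the fact that it returns a blanket of $A$ in $\mathbf V$.

The IAMB-type learners prescribed in [3] do so for every $\mathbf V$, by the following standard argument (cf. [2]). They add variables $B$ with $A\not\perp B\mid\mathbf M$ and remove variables $B$ with $A\perp B\mid\mathbf M\setminus\{B\}$. Each round of additions strictly lowers the conditional entropy of $A$ given $\mathbf M$, and removals leave it unchanged, so eventually nothing can be added. Then $\mathbf M$ d-separates $A$ from each remaining variable of $\mathbf V$, hence from all of them together. Later removals preserve the blanket property by the contraction rule for conditional independence.

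> ***MBOR*$(T)$.**
>
> **Phase I.** Start with $\mathbf{PCS}=\mathbf U\setminus\{T\}$. Remove each $Y$ with $T\perp Y$, recording $\mathbf{dSep}(Y)=\emptyset$. Then remove in turn each $Y$ with $T\perp Y\mid W$ for another current member $W$, recording $\mathbf{dSep}(Y)=\{W\}$.
>
> For each $X\in\mathbf{PCS}$, let $\mathbf{SPS}_X$ consist of the $Y\notin\mathbf{PCS}\cup\{T\}$ with $T\not\perp Y\mid\mathbf{dSep}(Y)\cup\{X\}$. Remove from it in turn each $Y$ with $T\perp Y\mid\{X,W\}$ for another current member $W$.
>
> Keep only the variables of $\mathbf V=\{T\}\cup\mathbf{PCS}\cup\bigcup_X\mathbf{SPS}_X$.
>
> **Phase II.** Set $\mathbf{PC}=\mathit{MBtoPC}(T,\mathbf V)\cup\{X\in\mathbf{PCS}:T\in\mathit{MBtoPC}(X,\mathbf V)\}$.
>
> **Phase III.** Start with $\mathbf{SP}=\emptyset$. For each $X\in\mathbf{PC}$ and each $Y\in\mathit{MBtoPC}(X,\mathbf V)\setminus(\mathbf{PC}\cup\{T\})$, choose a minimal $\mathbf Z\subseteq\mathbf V\setminus\{T,Y\}$ with $T\perp Y\mid\mathbf Z$. Add $Y$ to $\mathbf{SP}$ if $T\not\perp Y\mid\mathbf Z\cup\{X\}$.
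>
> **Return** $\mathbf{PC}\cup\mathbf{SP}$.

The set $\mathbf Z$ always exists. Since $Y\notin\mathit{MBtoPC}(T,\mathbf V)$, either the blanket computed for $T$ or one of its subsets separates $Y$ from $T$.

## 5 Proof of Correctness Under Faithfulness Condition

**Definition 1.** *Let $A$ and $B$ be distinct variables of $\mathbf V\subseteq\mathbf U$. A* hidden path *between $A$ and $B$ is a path joining them in $\mathcal H(A,B)$ that has no interior vertex in $\mathbf V$.*

The definition is symmetric in $A$ and $B$. If the second vertex of a hidden path lies in $\mathbf V$, then that vertex is the other endpoint.

**Theorem 1.** *Let $A\in\mathbf V\subseteq\mathbf U$. If $B\in\mathbf V$ is adjacent to $A$, then $B\in\mathit{MBtoPC}(A,\mathbf V)$. If $B\in\mathit{MBtoPC}(A,\mathbf V)$, then there is a hidden path between $A$ and $B$.*

**Proof:** Let $\mathbf M$ be the blanket computed for $A$. By (b), a variable of $\mathbf V$ adjacent to $A$ belongs to $\mathbf M$ and passes every test. This proves the first claim.

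For the second, take $\mathbf S=(\mathbf M\setminus\{B\})\cap\mathrm{An}(A,B)$. Since $B$ was returned, $A\not\perp B\mid\mathbf S$. By (1), some path from $A$ to $B$ in $\mathcal H(\{A,B\}\cup\mathbf S)=\mathcal H(A,B)$ avoids $\mathbf S$, so its interior avoids $\mathbf M$. Suppose an interior vertex $W$ lies in $\mathbf V$. By (a), the segment from $A$ to $W$ joins $A$ to $\mathbf V\setminus(\mathbf M\cup\{A\})$ in $\mathcal H(\mathbf V)$ without meeting $\mathbf M$. By (1), this is impossible for a blanket. So the path is hidden. □

**Theorem 2** (Theorem 5 of [3])**.** *If $P$ is faithful to a DAG $\mathcal G$ and the tests are reliable, then MBOR$(T)$ returns $\mathbf{MB}_T$. More precisely, $\mathbf{PC}=\mathbf{PC}_T$ and $\mathbf{SP}=\mathbf{MB}_T\setminus\mathbf{PC}_T$.*

**Proof:** *Phase I.* By (b), $\mathbf{PC}_T\subseteq\mathbf{PCS}$. Let $Y\notin\mathbf{PCS}$ be a spouse, with $T\to X\leftarrow Y$. Every test that decides whether $Y$ belongs to $\mathbf{SPS}_X$ conditions on $X$, so by (b) $Y$ enters this set and stays there. Hence $\mathbf{MB}_T\cup\{T\}\subseteq\mathbf V$.

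*Phase II.* Theorem 1 gives $\mathbf{PC}_T\subseteq\mathbf{PC}$. Conversely, let $X\in\mathbf{PC}$. Whichever side of the OR condition admitted $X$, Theorem 1 gives a hidden path from $T$ to $X$. Its second vertex is linked to $T$, so it lies in $\mathbf{MB}_T\subseteq\mathbf V$ by (a) and (d). That vertex is therefore $X$, and $X\in\mathbf{PC}_T$ by (c).

*Phase III.* Let $Y\notin\mathbf{PC}_T$ be a spouse, with $T\to X\leftarrow Y$. The pair $(X,Y)$ is examined by Theorem 1, and $Y$ is accepted by (b).

Conversely, suppose that $Y$ is accepted through $X$ and $\mathbf Z$. Then $X\notin\mathbf Z$, because adding $X$ changes the outcome of the test. Theorem 1 gives a hidden path $\pi$ from $X$ to $Y$. If $X\in\mathrm{An}(T,Y)$, then by (a) the link from $T$ to $X$ followed by $\pi$ is a path in $\mathcal H(\{T,Y\}\cup\mathbf Z)$. This path avoids $\mathbf Z\subseteq\mathbf V\setminus\{T,X,Y\}$, contradicting $T\perp Y\mid\mathbf Z$.

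So $X$ is an ancestor of neither $T$ nor $Y$. It is then a child of $T$, and it has no child in $\mathrm{An}(X,Y)$. Thus in $\mathcal H(X,Y)$ it is linked only to its parents, all of which lie in $\mathbf{MB}_T\cup\{T\}\subseteq\mathbf V$. The second vertex of $\pi$ is one of these parents, so it is $Y$. Hence $T\to X\leftarrow Y$, and $Y\in\mathbf{MB}_T\setminus\mathbf{PC}_T$. □

**Remark.** We ran *MBtoPC* on $\mathbf V$ in Phase III, as the proof in [3] does. The pseudocode of [3] can also be read as running this call on $\mathbf U$, and the proof covers that reading too. A path hidden for $\mathbf U$ is hidden for $\mathbf V$, and for a candidate $Y\notin\mathbf V$ the set $\mathbf Z$ exists because $T\perp Y\mid\mathbf{MB}_T$.

## 6 Illustration

The following example shows that hidden paths with interior vertices do arise in a run of MBOR. Consider the DAG on six variables with arcs

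$$T\to X\to L\to Y,\qquad T\to C\leftarrow B\to Y.$$

Here $\mathbf{MB}_T=\{X,C,B\}$. Phase I yields $\mathbf{PCS}=\{X,C\}$, $\mathbf{SPS}_X=\emptyset$ and $\mathbf{SPS}_C=\{B,Y\}$, so only $L$ is discarded. Phase II yields $\mathbf{PC}=\{X,C\}$.

In Phase III, $\mathit{MBtoPC}(X,\mathbf V)$ contains $Y$, although $X$ and $Y$ are not adjacent. The hidden path is $X-L-Y$. Since $X$ is an ancestor of $Y$, the proof shows that every subset of $\mathbf V$ separating $T$ from $Y$ contains $X$, so $Y$ is rejected. The true spouse $B$ is accepted through $C$, with $\mathbf Z=\emptyset$.

## 7 Discussion and Conclusion

We proved the correctness of MBOR by working in the moral graphs of the original DAG. This removes the need for a graphical model of the marginal on $\mathbf V$, for the uniqueness of boundaries in that marginal, and for the correctness of PCMB.

The proof also shows how much freedom an implementation has. Phase I may be replaced by any filter that keeps $\mathbf{MB}_T\cup\{T\}$, *CorrectMB* may return any blanket, and Phase III may use any separating set within $\mathbf V$. Like the original theorem, these statements assume reliable tests and say nothing about accuracy on small samples.
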